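\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the optimal complexity of\\ stochastic operator extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kotsalis, Lan and Li showed that stochastic operator extrapolation (SOE) solves smooth, generalized strongly monotone variational inequalities with ${\cal O}\{(L/\mu)\log(1/\epsilon)+\sigma^2/(\mu^2\epsilon)\}$ samples. We give a short proof of their convergence theorem, for the same norms, prox-functions and parameters, and with the same constants. We append the solution to the trajectory, so that the final error becomes the length of one more step. One summation by parts and one use of Young's inequality then suffice. There is no potential function and no boundary term to estimate. The complexity bound follows from a telescoping sum, without restarts, and the deterministic theorem follows from the same inequality.
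\end{abstract}

\section{Introduction}
Variational inequalities (VIs) describe the optimality conditions of many optimization and equilibrium problems. Given a nonempty closed convex set $X\subseteq\R^n$ and a map $F:X\to\R^n$, the problem is to
\begin{equation}\label{VI}
\text{find } x^*\in X \text{ such that } \la F(x^*),x-x^*\ra\ge0,\quad\forall x\in X.
\end{equation}
We suppose that a solution $x^*$ exists and that, for some $L>0$ and $\mu\ge0$,
\begin{align}
\|F(x)-F(y)\|_*&\le L\|x-y\|, &&\forall x,y\in X,\label{lip}\\
\la F(x),x-x^*\ra&\ge2\mu V(x,x^*), &&\forall x\in X,\label{mon}
\end{align}
where $V$ is a prox-function (see Section~\ref{sec_notation}). For $\mu>0$ this is a generalized strongly monotone VI (GSMVI). The map $F$ need not be monotone, and $X$ need not be bounded.

The main result of Kotsalis, Lan and Li \cite{KLL} concerns GSMVIs in which $F$ is observed through unbiased samples of variance $\sigma^2$. Their stochastic operator extrapolation (SOE) method draws one sample and solves one projection subproblem per iteration. They prove a convergence theorem for general parameters \cite[Theorem 3.3]{KLL}. From it they deduce \cite[Corollary 3.6]{KLL} that SOE reaches $\E[V(x_{k+1},x^*)]\le\epsilon$ within
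\begin{equation}\label{rate}
{\cal O}\Big\{\frac L\mu\log\frac{V(x_1,x^*)}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}\Big\}
\end{equation}
iterations. We reprove both statements.

Methods of this type go back to Popov \cite{Popov}. In a Hilbert space and without noise, operator extrapolation is essentially the forward-reflected-backward method of Malitsky and Tam \cite{MT}. Their short analysis uses a potential function with an inner product of unknown sign, which must be bounded from below separately. Mokhtari, Ozdaglar and Pattathil \cite{MOP} viewed such methods as proximal point iterations with errors, and Jiang and Mokhtari \cite{JM} developed this view for deterministic problems with Bregman distances. Stochastic Euclidean variants were analyzed by Hsieh et al.\ \cite{HIMM} and, for unconstrained problems satisfying \eqref{mon}, by Choudhury, Gorbunov and Loizou \cite{CGL}. Recently, Ji, Lan and Zhu \cite{JLZ} studied SOE for Euclidean strongly monotone problems with state-dependent noise.

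Two things lengthen the proof of \eqref{rate} in \cite{KLL}. Firstly, summing the optimality conditions leaves a boundary term, which pairs the last difference of samples with $x_{k+1}-x^*$. It corresponds to the inner product in the potential of \cite{MT}, and its noise is correlated with $x_{k+1}$. The proof separates the interior terms and the boundary term into Lipschitz and noise parts, recenters the boundary noise by conditioning, and bounds the four parts with different shares of $V(x_t,x_{t+1})$. Secondly, \eqref{rate} is reached indirectly, by proving a sublinear rate and then restarting the method in epochs.

We remove both steps. For the first, we set $x_{k+2}:=x^*$ in the analysis and let the unused sample at $x_{k+1}$ be exact. The error $V(x_{k+1},x^*)$ is then the last of the step lengths $V(x_t,x_{t+1})$, and the boundary term is an ordinary term of the sum. A single estimate replaces the four (Proposition~\ref{prop}). The weight of the added step is free, and different choices of it give the stochastic theorem, the complexity bound, and the deterministic theorem \cite[Theorem 2.3]{KLL}. For the second, we take the stepsize proportional to the current error bound, which makes the noise terms telescope (Corollary~\ref{cor_opt}).

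The ingredients have precedents. Our first step is the proximal point view of \cite{MOP,JM}. SOE is an instance of the one-projection optimistic mirror descent of Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. In regret bounds for optimistic mirror descent, the unused last hint is commonly chosen at will \cite{Orabona}, and Mart\'inez-Rubio and Pokutta \cite[Theorem B.4]{MP} set the last iterate equal to the comparator. That is the closest antecedent of our argument. Estimating a difference of two samples as a whole is familiar from stochastic mirror-prox \cite{JNT}. Stepsizes proportional to a recursive error bound were used for the stochastic gradient method by Yousefian, Nedi\'c and Shanbhag \cite{YNS}. What we add is the observation that, under \eqref{mon}, the appended step yields the last-iterate bound itself, so that no separate treatment of the last iteration is needed and no constant is lost. None of these works is invoked in the proofs.

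Section~\ref{sec_stoch} treats stochastic VIs, Section~\ref{sec_det} treats deterministic VIs, and Section~\ref{sec_concl} concludes.

\subsection{Notation and terminology}\label{sec_notation}
We fix an arbitrary norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$, and a function $\omega$ that is strongly convex on $X$ with modulus $1$. Its prox-function satisfies
\begin{equation}\label{V}
V(x,y):=\omega(y)-\omega(x)-\la\omega'(x),y-x\ra\ge\tfrac12\|x-y\|^2 .
\end{equation}
If $\omega$ is not differentiable, we follow the usual convention that $\omega'(x_{t+1})$ is the subgradient appearing in the optimality condition that defines $x_{t+1}$. All algorithmic parameters are deterministic, and logarithms are natural.

\section{Stochastic VIs}\label{sec_stoch}
We first prove one inequality for SOE and then specialize its parameters.

\subsection{The stochastic OE method}
At the point $x_t$ the oracle returns a vector $g_t$ with
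\begin{equation}\label{oracle}
\E[g_t\mid x_t]=F(x_t)\qquad\text{and}\qquad\E\|g_t-F(x_t)\|_*^2\le\sigma_t^2 .
\end{equation}
This covers both the single samples and the mini-batches of \cite{KLL}.

\begin{algorithm}[H]
\caption{Stochastic operator extrapolation \cite{KLL}}
\begin{algorithmic}
\STATE Input: $x_1\in X$ and nonnegative sequences $\{\gamma_t\}$, $\{\lambda_t\}$. By convention, $g_0=g_1$.
\FOR{$t=1,\ldots,k$}
\STATE Draw $g_t$, put $h_t=\gamma_t[g_t+\lambda_t(g_t-g_{t-1})]$, and compute
\[
x_{t+1}=\argmin_{x\in X}\ \la h_t,x\ra+V(x_t,x).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need the standard three-point inequality.

\begin{lemma}\label{lem}
For all $x\in X$, we have $\la h_t,x_{t+1}-x\ra\le V(x_t,x)-V(x_{t+1},x)-V(x_t,x_{t+1})$.
\end{lemma}
\begin{proof}
By the definition of $V$, the right side equals $\la\omega'(x_{t+1})-\omega'(x_t),x-x_{t+1}\ra$. The claim is therefore the first-order optimality condition for $x_{t+1}$.
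\end{proof}

All expectations below are finite. Indeed, the lemma with $x=x_t$ gives $\|x_{t+1}-x_t\|\le\|h_t\|_*$, so $x_t$ and $g_t$ are square integrable by induction. The lemma with $x=x^*$ then shows that $V(x_{t+1},x^*)$ and $V(x_t,x_{t+1})$ are integrable.

Now fix $k\ge1$. The method stops at $x_{k+1}$ and draws no sample there, so we are free to define
\begin{equation}\label{close}
x_{k+2}:=x^*,\qquad g_{k+1}:=F(x_{k+1}),\qquad\sigma_{k+1}:=0 .
\end{equation}
Then \eqref{oracle} also holds for $t=k+1$. We write
\[
r_t:=\E[V(x_t,x^*)]\quad\text{and}\quad v_t:=\E[V(x_t,x_{t+1})],\qquad\text{so that}\quad v_{k+1}=r_{k+1}.
\]

\begin{proposition}\label{prop}
Let $\theta_1,\ldots,\theta_k>0$ satisfy
\begin{equation}\label{weights}
\theta_{t+1}\gamma_{t+1}\lambda_{t+1}=\theta_t\gamma_t\quad\text{and}\quad\theta_{t+1}\le(1+2\mu\gamma_t)\theta_t,\qquad1\le t<k.
\end{equation}
Let $\theta_{k+1}>0$ be arbitrary, and put $c_t:=\theta_t^2\gamma_t^2/\theta_{t+1}$. Then
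\begin{equation}\label{basic}
\Big[(1+2\mu\gamma_k)\theta_k-\frac{\theta_{k+1}}2\Big]r_{k+1}+\sum_{t=1}^k\frac{\theta_t}2v_t
\le\theta_1r_1+\sum_{t=1}^kc_t\,\E\|g_{t+1}-g_t\|_*^2 .
\end{equation}
\end{proposition}
\begin{proof}
Put $e_0:=0$ and $e_t:=\theta_t\gamma_t(g_{t+1}-g_t)$. The equality in \eqref{weights} and $g_0=g_1$ give
\[
\theta_th_t=\theta_t\gamma_tg_{t+1}-(e_t-e_{t-1}),\qquad 1\le t\le k.
\]
By \eqref{oracle} and \eqref{mon}, $\E\la g_{t+1},x_{t+1}-x^*\ra\ge2\mu r_{t+1}$. Hence Lemma~\ref{lem} with $x=x^*$ yields
\[
(1+2\mu\gamma_t)\theta_tr_{t+1}-\theta_tr_t+\theta_tv_t\le\E\la e_t-e_{t-1},x_{t+1}-x^*\ra .
\]
Sum over $t=1,\ldots,k$. On the left, use the inequality in \eqref{weights}. On the right, sum by parts. No boundary terms appear, because $e_0=0$ and $x_{k+2}-x^*=0$. We get
\begin{align*}
(1+2\mu\gamma_k)\theta_kr_{k+1}-\theta_1r_1+\sum_{t=1}^k\theta_tv_t
&\le\sum_{t=1}^k\E\la e_t,x_{t+1}-x_{t+2}\ra\\
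&\le\sum_{t=1}^k\Big(\frac{\E\|e_t\|_*^2}{\theta_{t+1}}+\frac{\theta_{t+1}}2v_{t+1}\Big),
\end{align*}
where the last step uses $ab\le a^2/\theta+\theta b^2/4$ and \eqref{V}. Since $v_{k+1}=r_{k+1}$ and $v_1\ge0$, this gives \eqref{basic}.
\end{proof}

\subsection{Convergence for stochastic GSMVIs}
By Minkowski's inequality, \eqref{lip}, \eqref{V} and \eqref{oracle},
\begin{equation}\label{diff}
\E\|g_{t+1}-g_t\|_*^2\le\big(L\sqrt{2v_t}+\sigma_t+\sigma_{t+1}\big)^2\le4L^2v_t+2(\sigma_t+\sigma_{t+1})^2,\qquad1\le t\le k.
\end{equation}
Substituting this into \eqref{basic} gives Theorem 3.3 of \cite{KLL}.

\begin{theorem}\label{main}
Let $\mu\ge0$. Suppose that $\theta_1,\ldots,\theta_k>0$ satisfy \eqref{weights}, and that
\begin{equation}\label{small}
16L^2\gamma_t^2\lambda_t^2\theta_t\le\theta_{t-1}\quad(2\le t\le k),\qquad8L^2\gamma_k^2\le1 .
\end{equation}
Then
\begin{multline*}
\theta_k\big(2\mu\gamma_k+\tfrac12\big)\E[V(x_{k+1},x^*)]+\sum_{t=1}^{k-1}\frac{\theta_t}4\E[V(x_t,x_{t+1})]\\
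\le\theta_1V(x_1,x^*)+4\sum_{t=2}^k\theta_t\gamma_t^2\lambda_t^2(\sigma_{t-1}^2+\sigma_t^2)+2\theta_k\gamma_k^2\sigma_k^2 .
\end{multline*}
\end{theorem}
\begin{proof}
Take $\theta_{k+1}=\theta_k$. Then $c_t=\theta_{t+1}\gamma_{t+1}^2\lambda_{t+1}^2$ for $t<k$, and $c_k=\theta_k\gamma_k^2$. So \eqref{small} says that $4L^2c_t\le\theta_t/4$ for $t<k$ and $4L^2c_k\le\theta_k/2$. Insert \eqref{diff} into \eqref{basic} and move the terms $4L^2c_tv_t$ to the left. Finally, use $(\sigma_t+\sigma_{t+1})^2\le2(\sigma_t^2+\sigma_{t+1}^2)$ for $t<k$, and $\sigma_{k+1}=0$.
\end{proof}

The statement in \cite{KLL} has an extra nonnegative term, for $t=1$, on the right. It also allows zero weights, but that case is trivial. If some $\theta_j=0$, then \eqref{weights} forces $\theta_k=0$ and $\theta_t\gamma_t=0$ for all $t$. For each $t$, either $\theta_t=0$ or $x_{t+1}=x_t$, so the left side vanishes.

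We turn to the complexity bound, with $\mu>0$ and $\sigma_t\le\sigma$. Suppose that the equality in \eqref{weights} holds and that
\begin{equation}\label{simplecond}
\gamma_t\le\frac1{3L}\quad\text{and}\quad0<\theta_t\le\theta_{t+1}\le(1+2\mu\gamma_t)\theta_t,\qquad1\le t\le k.
\end{equation}
Then $4L^2c_t\le4L^2\gamma_t^2\theta_t\le\theta_t/2$, so \eqref{basic} and \eqref{diff} give
\begin{equation}\label{simple}
\tfrac12\theta_{k+1}r_{k+1}\le\theta_1r_1+8\sigma^2\sum_{t=1}^kc_t .
\end{equation}
We choose the stepsizes so that the right side telescopes.

\begin{corollary}\label{cor_opt}
Let $\mu>0$ and $\sigma_t\le\sigma$. Given a positive number $D_1\ge V(x_1,x^*)$, set $\lambda_1=0$ and
\[
\gamma_t=\min\Big\{\frac1{3L},\frac{\mu D_t}{8\sigma^2}\Big\},\qquad
D_{t+1}=\frac{D_t}{1+\mu\gamma_t},\qquad
\lambda_{t+1}=\frac{\gamma_t}{(1+2\mu\gamma_t)\gamma_{t+1}},
\]
with $\gamma_t=1/(3L)$ if $\sigma=0$. Then $\E[V(x_{k+1},x^*)]\le2D_{k+1}$ for every $k\ge1$. In particular, for $0<\epsilon\le D_1$ we have $\E[V(x_{k+1},x^*)]\le\epsilon$ whenever
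\begin{equation}\label{count}
k\ge\Big(1+\frac{3L}\mu\Big)\log\frac{2D_1}\epsilon+\frac{16\sigma^2}{\mu^2\epsilon}.
\end{equation}
\end{corollary}
\begin{proof}
Take $\theta_1=1$ and $\theta_{t+1}=(1+2\mu\gamma_t)\theta_t$, so that \eqref{weights} and \eqref{simplecond} hold. Since $8\sigma^2\gamma_t\le\mu D_t$,
\[
8\sigma^2c_t=\frac{8\sigma^2\gamma_t^2\theta_t}{1+2\mu\gamma_t}\le\frac{\mu\gamma_t}{1+\mu\gamma_t}\,\theta_tD_t=\theta_{t+1}D_{t+1}-\theta_tD_t .
\]
Thus \eqref{simple} gives $r_{k+1}\le2D_{k+1}$.

Each iteration either multiplies $1/D_t$ by $1+\mu/(3L)$ or adds $\mu^2/(8\sigma^2)$ to it. Suppose that $1/D_{k+1}<2/\epsilon$. Since $\log(1+u)\ge u/(1+u)$, fewer than $(1+3L/\mu)\log(2D_1/\epsilon)$ iterations are of the first kind. At most $16\sigma^2/(\mu^2\epsilon)$ are of the second kind. Hence \eqref{count} fails.
\end{proof}

Taking $D_1=V(x_1,x^*)$ completes the proof of \eqref{rate}. The policy depends on neither $k$ nor $\epsilon$, and an overestimate of $V(x_1,x^*)$ affects only the logarithm.

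Although we no longer need it, the restarted policy of \cite[Corollary 3.6]{KLL} is also covered by \eqref{simple}. With $t_0=4L/\mu$ and $V_1=V(x_1,x^*)>0$, its $s$-th epoch has length
\[
k_s=\Big\lceil\max\Big\{(2\sqrt2-1)t_0+4,\ \frac{2^{s+6}\sigma^2}{\mu^2V_1}\Big\}\Big\rceil
\]
and ends at iteration $K_s=k_1+\cdots+k_s$. With $t$ counted from the start of the epoch, it uses $\lambda_1=0$ and
\[
\gamma_t=\frac1{\mu(t+t_0-1)},\qquad\theta_t=(t+t_0)(t+t_0+1),\qquad\lambda_{t+1}=\frac{\theta_t\gamma_t}{\theta_{t+1}\gamma_{t+1}} .
\]
The analysis in \cite{KLL} uses $\theta_t\gamma_t^2\le2/\mu^2$, and so tacitly assumes that $L/\mu$ is not small. We make this explicit by assuming $L\ge\mu$, which can always be arranged by increasing $L$.

\begin{corollary}\label{cor_restart}
If $L\ge\mu>0$ and $\sigma_t\le\sigma$, the restarted policy gives $\E[V(x_{K_s+1},x^*)]\le2^{-s}V_1$ for all $s\ge1$.
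\end{corollary}
\begin{proof}
Let $R_s$ denote the left side, with $R_0=V_1$. Each epoch is a run of SOE from a random starting point, to which the proof of \eqref{simple} applies unchanged. Condition \eqref{simplecond} holds because $\gamma_t\le1/(4L)$ and $\theta_{t+1}/\theta_t=1+2/(t+t_0)$. Since $t+t_0\ge5$, we have $c_t\le\theta_t\gamma_t^2\le2/\mu^2$. Since $k_s+t_0\ge\sqrt8\,t_0+4$, we have $\theta_{k_s+1}\ge8\theta_1$, and clearly $\theta_{k_s+1}\ge k_s^2$. Hence \eqref{simple} gives
\[
R_s\le\frac{R_{s-1}}4+\frac{32\sigma^2}{\mu^2k_s}\le\frac{R_{s-1}}4+2^{-s-1}V_1,
\]
and the claim follows by induction.
\end{proof}

The policy of Corollary~\ref{cor_opt} reaches the same guarantee no later, for all $L,\mu>0$. Indeed, take $D_1=V_1$ and $\epsilon=2^{-s}V_1$. The first term in \eqref{count} is at most $\frac34s(4+7L/\mu)\le\frac34K_s$, and the second is at most $\frac14k_s\le\frac14K_s$.

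\section{Deterministic VIs}\label{sec_det}
With exact operator values, \cite[Theorem 2.3]{KLL} allows stepsizes twice as large as those in \eqref{small}. That theorem has its own proof in \cite{KLL}. Here it follows from another choice of $\theta_{k+1}$.

\begin{theorem}\label{det}
Let $\mu>0$ and $g_t=F(x_t)$. Suppose that $\theta_1,\ldots,\theta_k>0$ satisfy \eqref{weights}, that $4L^2\gamma_t^2\lambda_t^2\theta_t\le\theta_{t-1}$ for $2\le t\le k$, and that $2L^2\gamma_k^2\le1$. Then
\[
2\mu\theta_k\gamma_kV(x_{k+1},x^*)\le\theta_1V(x_1,x^*).
\]
In particular, $\gamma_t=\frac1{2L}$ and $\lambda_t=\frac L{L+\mu}$ give $V(x_{k+1},x^*)\le\frac L\mu\big(\frac L{L+\mu}\big)^{k-1}V(x_1,x^*)$.
\end{theorem}
\begin{proof}
Take $\theta_{k+1}=2\theta_k$. The hypotheses say that $4L^2c_t\le\theta_t$ for all $t\le k$. Since $\|g_{t+1}-g_t\|_*^2\le2L^2v_t$, the sum on the right of \eqref{basic} is at most the sum on the left, and the first claim follows. For the second, take $\theta_t=(1+\mu/L)^t$ for $t\le k$.
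\end{proof}

\section{Concluding remarks}\label{sec_concl}
The convergence theorems of \cite{KLL} for operator extrapolation on deterministic and stochastic GSMVIs, and the bound \eqref{rate}, all follow from inequality \eqref{basic}. Its proof is short because \eqref{close} lets the last iteration be treated like every other. Apart from integrability, each assumption enters once: unbiasedness and \eqref{mon} in the bound on $\E\la g_{t+1},x_{t+1}-x^*\ra$, and smoothness and bounded variance in \eqref{diff}. We have not revisited the separate results of \cite{KLL} on residuals, gap functions and block updates.

\end{document}
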